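# A short proof that the bridge problem is weakly NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bridge network, the capacity of an arc bounds the total flow that is on the arc at one time. Melkonian showed that the transshipment problem in such networks is weakly NP-hard, even with one source and one sink. We give a shorter proof, which consists of one observation and one sum. It contains his theorem as a special case, and it applies to fractional and integral flows, with or without waiting at nodes. The result is usually stated as NP-completeness. We show separately that in the original model, where time is discrete and flow cannot wait at intermediate nodes, the problem is not in NP unless NP = coNP.

## 1. Introduction

This paper concerns flows that take time to cross the arcs of a directed graph. Every arc $e$ has a capacity $u_e$ and an integral transit time $\tau_e$. Time is discrete, and flow that enters $e$ at time $k$ occupies it during $[k,k+\tau_e)$. In a *highway network*, $u_e$ limits the flow entering $e$ in one time step. In a *bridge network*, it limits the flow occupying $e$. The *bridge problem* asks whether given supplies can be moved through a bridge network to meet given demands, starting at time 0 or later and finishing by a time horizon $T$. All numbers are written in binary.

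Highway networks go back to Ford and Fulkerson [6], and Hoppe and Tardos [9] solved their transshipment problem in polynomial time. Bridge networks are due to Melkonian [10], who gave a linear program of pseudo-polynomial size and a reduction from PARTITION. Dressler and Skutella [4] later gave an approximation scheme. Hamacher and Kinscherff [8] proved strong NP-hardness when the flow must be integral. For the original, fractional problem, the only earlier hardness proof we know is the one in [10].

We keep Melkonian's graph, a chain of pairs of parallel arcs, and replace its analysis. The observation is that for each pair there is one moment at which *all* the flow is on that pair. This determines the average transit time, which finishes the proof. Averaging path lengths over such a chain is a known device from length-bounded static flows; see Baier et al. [1]. We use no result of [1] or [10].

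Melkonian calls the problem NP-complete in the weak sense. His arguments concern NP-hardness and pseudo-polynomial solvability, and we prove both. He does not discuss membership in NP. We show that in his model it would imply NP = coNP.

Section 2 fixes the model, and Section 3 contains the whole hardness proof. Section 4, which that proof does not need, treats membership in NP. Section 5 compares the two hardness proofs.

## 2. Flows in the time-expanded network

We use the model of [10]. Let $x_{e,k}\ge 0$ be the flow entering arc $e$ at time $k$, for $0\le k\le T-\tau_e$. The capacity constraints are

$$\sum_{k:\ k\le \theta<k+\tau_e} x_{e,k}\le u_e \qquad\text{for every arc } e \text{ and every time } \theta .$$

Flow is conserved at every intermediate node in every time step, so it does not wait there. The totals at the sources and sinks equal the supplies and demands. This linear system has size polynomial in $T$ and the input length, so linear programming decides the bridge problem in pseudo-polynomial time.

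The variables form a static flow in the time-expanded network, which has a copy of each node for each time step. All transit times in our constructions are positive, so this network is acyclic and the flow is a sum of finitely many path flows [6]. We call them *packets*. A packet $p$ has a size $w_p>0$, a route and a timetable. The same holds if waiting is allowed, since that only adds arcs from each copy of a node to the next copy.

## 3. Complexity of the bridge problem

We start from the following NP-complete problem [7].

**PARTITION**

*Instance:* Positive integers $a_1,\dots,a_n$ and $L$ with $a_1+\dots+a_n=2L$.

*Question:* Does some $I\subseteq\{1,\dots,n\}$ satisfy $a(I)=L$, where $a(I)=\sum_{i\in I}a_i$?

Choose any integers $b_1,\dots,b_n>L$, for example $b_i=L+1$. The network has nodes $s=v_1,v_2,\dots,v_{n+1}=t$. Two arcs of capacity 1 lead from $v_i$ to $v_{i+1}$: a fast arc $e_i$ with transit time $b_i$, and a slow arc $e_i'$ with transit time $b_i+a_i$. Put

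$$B_i=b_1+\dots+b_i,\qquad B_0=0,\qquad T=B_n+L .$$

An $s$–$t$ path is specified by the set $I$ of indices at which it takes the slow arc. Its transit time is $B_n+a(I)$.

**Theorem 1.** *Two units of flow can be sent from $s$ to $t$ by time $T$ if and only if $a(I)=L$ for some $I$. This holds for fractional and for integral flows, with or without waiting at nodes.*

**Proof.** *If:* At time 0, send one unit along the path of $I$ and one along the path of its complement. These paths share no arc, and both have transit time $T$.

*Only if:* Fix $i$ and look at the flow at time $\theta=B_{i-1}+L$. Every packet has already left $v_i$, because the trip from $v_i$ to $t$ takes at least $B_n-B_{i-1}=T-\theta$. No packet has reached $v_{i+1}$, because the trip from $s$ to $v_{i+1}$ takes at least $B_i>\theta$. So both units are on the arcs $e_i$ and $e_i'$. Each arc has capacity 1, and hence the packets that use $e_i'$ have total size exactly 1.

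Let $I_p$ specify the route of packet $p$. Then

$$\sum_p w_p\,a(I_p)=\sum_{i=1}^n a_i\sum_{p:\ i\in I_p}w_p=\sum_{i=1}^n a_i=2L .$$

Since $\sum_p w_p=2$, some packet has $a(I_p)\ge L$. That packet arrives by time $T$, so $a(I_p)=L$. ∎

With $b_i=L+1$ the network is built in polynomial time. Together with Section 2, this shows that the bridge problem is weakly NP-hard, even with one source, one sink, unit capacities and demand 2.

Theorem 1 of [10] is the special case $b_i=n\,a_{\max}\,a_i$, where $a_{\max}=\max_i a_i$. Indeed, then $b_i\ge n\,a_{\max}\ge 2L>L$, the slow arcs have transit times $(n\,a_{\max}+1)a_i$, and $T=(2n\,a_{\max}+1)L$.

## 4. Membership in NP

On the instances of Section 3, the set $I$ is a short certificate of feasibility. General instances are unlikely to have one. To show this we use the following problem, which Eggermont and Woeginger [5] proved $\Pi_2^p$-complete (see also [3]).

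**SUBSET SUM INTERVAL**

*Instance:* Positive integers $q_1,\dots,q_n$ and $R<K$.

*Question:* Is each of $R,R+1,\dots,K-1$ a subset sum of $q_1,\dots,q_n$?

Our construction adapts one that Bläsius, Feilhauer and Westenfelder [2, Theorem 3] used to prove NP-hardness for time-dependent transit times. The bypass made of powers of two is theirs, as is the narrow last arc that forces a burst of flow to use every delay. Here a bridge arc produces the burst.

Let $h=\lfloor\log_2R\rfloor$. The subset sums of the list $1,2,\dots,2^{h-1},R-2^h$ are exactly $0,\dots,R-1$. Pad this list and the list $q_1,\dots,q_n$ with zeros to a common length $m$. Let $X$ be the set of numbers that are subset sums of at least one of the two lists. The instance has answer 'yes' exactly when $\{0,\dots,K-1\}\subseteq X$.

For each list $c_1,\dots,c_m$, build a chain from a node $v$ to a node $z$. Its $i$th pair of arcs has transit times $K+1$ and $K+1+c_i$, and all its arcs have capacity $K$. The two chains share only $v$ and $z$. With $D=m(K+1)>K$, the transit times of the $v$–$z$ paths are exactly the numbers $D+j$ for $j\in X$. Add a source $s$, a sink $t$ and three arcs:

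| arc | capacity | transit time |
|---|---|---|
| $s\to v$ | $K$ | $K$ |
| $v\to t$ | $K$ | $D$ |
| $z\to t$ | $1$ | $1$ |

The demand is $2K$ and the time horizon is $T=2K+D$. The construction takes polynomial time.

**Theorem 2.** *In the model of Section 2, with no waiting at intermediate nodes, this instance is feasible if and only if $\{0,\dots,K-1\}\subseteq X$. Hence the bridge problem in that model is $\Pi_2^p$-hard, even with one source and one sink, and it is not in NP unless NP = coNP.*

**Proof.** *If:* Send $K$ units to $v$ at time 0. For each $j=0,\dots,K-1$, route one of them to $z$ along a path with transit time $D+j$. They cross $z\to t$ one at a time, and the last arrives at time $T$. Send the other $K$ units along $s\to v\to t$ at time $K$. They arrive at time $T$.

*Only if:* Flow can enter $v\to t$ only at times $K,\dots,2K$. Since $D>K$, all of it is on that arc at time $2K$, so it amounts to at most $K$ units. Flow can enter $z\to t$ only at the times $K+D+j$ with $0\le j<K$, and at most one unit enters each time. The demand is $2K$, so exactly one unit enters at each of these times.

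Every $s$–$t$ path takes at least $K+D$, so all $2K$ units leave $s$ at times $0,\dots,K$. The arc $s\to v$ admits at most $K$ units at times $0,\dots,K-1$, and at most $K$ units at times $1,\dots,K$. Hence flow leaves $s$ only at times 0 and $K$.

A path through $z$ takes more than $K+D$, so every packet through $z$ leaves $s$ at time 0 and reaches $v$ at time $K$. As there is no waiting, a packet entering $z\to t$ at time $K+D+j$ has used a $v$–$z$ path with transit time $D+j$. Thus $j\in X$ for all $0\le j<K$.

Finally, membership in NP would give $\mathrm{coNP}\subseteq\Pi_2^p\subseteq\mathrm{NP}$, and so NP = coNP. ∎

## 5. Concluding remarks

### 5.1 Comparison with the earlier proof

The 'only if' argument of [10] has three steps:

1. It excludes the reuse of an arc by contradiction, through an estimate that depends on the factor $n\,a_{\max}$.
2. It passes from the flow to two arc-disjoint paths that carry one unit each.
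3. It computes the transit times of both paths in terms of a supposed deviation from $L$, and obtains a second contradiction.

In Section 3, looking at a single moment replaces the first step, and needs only $b_i>L$. The second step is not needed, and one sum replaces the third.

### 5.2 Fractional flows

Removing the second step also closes a gap, because a feasible flow need not consist of two unit packets. Take $a_1=\dots=a_4=1$. At time 0, send half a unit along each of the paths specified by $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2,4\}$. Every arc carries one unit in total, and all flow arrives at time $T$. Yet $e_3'$ receives half a unit at time $B_2$ and half a unit at time $B_2+1$.

The arcs can still be divided into two disjoint paths, but an arbitrary division need not meet the time horizon. The proof of Theorem 1 avoids this issue because it needs only one packet, of any positive size.
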